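# SPARSE FUNCTIONAL ADDITIVE MODELS WITHOUT AN EIGENGAP: MINIMAX RATES FOR GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse functional additive model regresses a scalar response on scaled functional principal component scores. These scores are not uniquely defined when eigenvalues are tied, and are hard to estimate when eigenvalues are close. We ask how large a gap the model needs. Consider a fully observed Gaussian predictor, a fixed number $d\ge2$ of scores scaled by the normal distribution function, and components of Hölder smoothness $\rho\ge1$. If the leading eigenvalues are at least $\delta\ge0$ apart, we show that the minimax squared error for the components, up to relabeling and reflection, is of order
$$(1+\kappa)\left\{\frac{\log(e+\kappa)}{n}\right\}^{2\rho/(2\rho+1)},\qquad \kappa=\frac{\log n}{1+n\delta^2}.$$
Thus, the usual univariate rate is attainable if and only if $\delta\gtrsim(\log n/n)^{1/2}$, and exact ties cost a factor $\log n\,(\log\log n)^{2\rho/(2\rho+1)}$. One estimator attains the rate for every $\delta$. When the nonzero components are bounded away from zero, it attains the univariate rate and selects them consistently with no gap at all. In contrast, methods that choose their basis from the curves alone need $\delta\gtrsim n^{-1/(4\rho+2)}$ to predict at the univariate rate, and are inconsistent in the worst case under ties.

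*Key words and phrases:* Eigengap, functional data analysis, functional principal component analysis, Hermite expansion, identifiability, minimax rate.

## 1. Introduction

The functional additive model of Müller and Yao (2008) writes the mean of a response as a sum of smooth functions of the functional principal component (FPC) scores of a predictor curve. Zhu, Yao and Zhang (2014) mapped the scores to $[0,1]$ and allowed some components to vanish. Sang, Wang and Cao (2020) fitted this sparse model by the adaptive group LASSO. They established selection consistency and the rate $n^{-2\rho/(2\rho+1)}$ for components of smoothness $\rho>5/2$.

Sang, Wang and Cao (2020) order the eigenvalues only weakly, as $\lambda_1\ge\lambda_2\ge\cdots$, and list no separation condition. Their analysis nevertheless needs one, because it starts from consistently estimated scores. Ties do occur. A stationary process on a circle, such as a daily profile with no preferred hour, has the same eigenvalue for the sine and the cosine of each frequency. Any rotation of such a pair gives valid FPC scores, and rotation generally destroys additivity. We therefore ask whether the gap is a requirement of the model or only of the way it is fitted.

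The theory for this model that we know of treats the scores as observed up to a vanishing error. This includes Wong, Li and Zhu (2019), who let the number of scores diverge, and the general treatment of imperfect covariates by Jeon and Van Bever (2022). Jiao and McKeague (2026) work with a fixed basis instead. The lower bounds of Bourarach et al. (2026) and Yan and Yao (2026) show that estimating eigenfunctions from the curves must become harder as the gaps close. For the functional linear model, which is invariant under rotation, prediction without gap conditions is well understood (Cai and Yuan (2012)).

Under ties, the model becomes a projection pursuit model with orthogonal directions, and the closest earlier work comes from that area. Chen (1991) showed that the regression function in such models can be estimated at the univariate rate. Diaconis and Shahshahani (1984) and Yuan (2011) studied uniqueness, for which polynomial components are the obstacle. Perturbation bounds for orthogonally decomposable tensors need no gap either (Anandkumar et al. (2014); Auddy and Yuan (2023)), but the accuracy of each direction depends on the size of its coefficient. These results do not give uniform rates for the components, because a Hölder ball contains components whose nonlinear part is arbitrarily small relative to their linear part.

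The answer depends on the scaling of the scores. A component that is smooth in the scaled score $\zeta\in[0,1]$ is bounded, so it cannot be a nonzero linear function of the original score. It can imitate one for $t\le\zeta\le1-t$, provided the slope is at most of order $t^\rho\{\log(1/t)\}^{1/2}$. It must then bend in the tails, and the bend reveals its direction. The rate is governed by the difficulty of finding this bend.

We make three contributions, all for Gaussian predictors. First, we prove a dimension-free inequality of Hoffman–Wielandt type for additive functions in two different bases, with a sharp constant. Second, for fixed $d\ge2$ and $\rho\ge1$, we determine the minimax rate for the components at every gap, including all logarithmic factors, and attain it without knowing the gap. For $d\ge3$, we also find the signal size needed to count the nonzero components under ties. Third, we show that computing the basis first and fitting an additive model second cannot predict at the univariate rate unless $\delta\gtrsim n^{-1/(4\rho+2)}$. For $\rho=2$, this requires a gap of order $n^{-1/10}$, whereas our predictor requires none.

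Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs appear in the Supplementary Material that follows.

## 2. Model and Estimation Method

### 2.1. Sparse functional additive model

We observe independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$. The process $X\in L^2(\mathcal I)$ has mean $m$ and covariance operator $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Phi$ be the standard normal distribution function. We assume that, for some choice of orthonormal eigenfunctions $\phi_1,\ldots,\phi_d$,
$$Y=a+\sum_{j=1}^d f_j(\zeta_j)+\epsilon,\qquad \zeta_j=\Phi(z_j),\qquad z_j=\lambda_j^{-1/2}\langle X-m,\phi_j\rangle, \tag{2.1}$$
where $\int_0^1f_j=0$. Any of the $f_j$ may vanish.

Changing the sign of $\phi_j$ replaces $f_j(\zeta)$ by its reflection $f_j(1-\zeta)$, and tied eigenfunctions have no natural order. Write $g^+=g$, and let $g^-$ be the reflection of $g$. For $f=(f_1,\ldots,f_d)$ and $g=(g_1,\ldots,g_d)$, we use the loss
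$$\Delta^2(f,g)=\min_{\pi}\sum_{j=1}^d\min_{\pm}\|f_j-g^{\pm}_{\pi(j)}\|_2^2,$$
where $\pi$ ranges over permutations. Then $\Delta$ is a pseudometric.

Fix $\rho\ge1$ and $B\ge2d$, and let $l=\lceil\rho\rceil-1$. Let $\mathscr F$ consist of the functions on $[0,1]$ with integral zero, whose derivatives of orders $0,\ldots,l$ are bounded by $B$, and which satisfy $|f^{(l)}(s)-f^{(l)}(t)|\le B|s-t|^{\rho-l}$. Put $\eta_n=n^{-\rho/(2\rho+1)}$.

### 2.2. Whitening

We use FPC analysis to find a subspace, and leave the axes within it open. From the first half of the curves, compute the sample mean $\hat m$ and the sample covariance operator $\hat\Gamma$, with eigenpairs $(\hat\lambda_k,\hat\phi_k)$. Let $D$ be the number of $\hat\lambda_k\ge1/(2B)$, and set
$$\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\ldots,\hat\lambda_D),\qquad \hat z(X)=\big(\hat\lambda_k^{-1/2}\langle X-\hat m,\hat\phi_k\rangle\big)_{k\le D}.$$
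If $D<d$, all estimates are set to zero. Otherwise, let $\mathcal M$ be the class of functions
$$G(z)=a'+\sum_{j=1}^d g_j\{\Phi(v_j^Tz)\},\qquad z\in\mathbb R^D, \tag{2.2}$$
with $|a'|\le B$, $g_j\in\mathscr F$, and orthonormal $v_1,\ldots,v_d\in\mathbb R^D$.

For functions of $z$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the standard Gaussian measure. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors. The orthonormal Hermite polynomials $H_r$ satisfy $H_r'=\sqrt r\,H_{r-1}$ and, for unit vectors $u$ and $v$,
$$\langle H_r(u^Tz),H_{r'}(v^Tz)\rangle=(u^Tv)^r\,1\{r=r'\}. \tag{2.3}$$

### 2.3. Test functions for the tails

Choose a smooth function $K$ supported in $(1,2)$, with $\int K(s)s^k\,ds=0$ for $0\le k\le l$ and $\int K(s)\log s\,ds=1$. This is possible because the logarithm is not a polynomial. For small $t>0$, define
$$\psi(z)=c_t\big[K\{\Phi(z)/t\}-K\{\Phi(-z)/t\}\big],\qquad h(z)=z-\psi(z),$$
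where $c_t$ is chosen so that $\langle\psi,H_1\rangle=1$. The coefficients $h_r=\langle h,H_r\rangle$ vanish unless $r\ge3$ is odd. Even so, $\langle f\circ\Phi,h\rangle$ is close to $\langle f\circ\Phi,H_1\rangle$ for every $f\in\mathscr F$ (Lemma 1). Hence, $h$ recovers the linear part of a component from its nonlinear part.

For $0<\theta\le1/4$, let $\mathcal U_\theta$ be the set of unit vectors within distance $\theta$ of one of $\pm e_1,\ldots,\pm e_d$. For $\theta>1/4$, let it be the whole sphere. The class $\mathcal T(\theta,t)$ consists of the functions
$$T_{u,R}(z)=\sum_{3\le r\le R}\Big(\theta+\frac1r\Big)h_rH_r(u^Tz),\qquad T_{u,w,R}(z)=\sum_{3\le r\le R}\frac{h_r}{\sqrt r}H_{r-1}(u^Tz)\,w^Tz,$$
where $R\ge3$, $u\in\mathcal U_\theta$, and $w$ is a unit vector orthogonal to $u$.

### 2.4. Minimum distance estimation

We form a finite list $\mathcal L$ of test functions $T$, each with an integer $k_T$. All nets are of minimal size and are subsets of the class being covered. Zero functions are omitted.

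(a) Take an $\eta_n$-net $\mathcal N$ of $\mathcal M$. Include all differences of its members, with $k_T=6+\lceil2\log|\mathcal N|\rceil$.

(b) For each integer $i\ge0$ with $4^i\le\log n$, set
$$\theta_i=\frac{2^i}{\sqrt{\log n}},\qquad t_i=\Big(\frac{1+i}{n}\Big)^{1/(2\rho+1)},\qquad M_i=\frac{2^i}{\sqrt{t_i}}.$$
For $0\le p\le\lceil\log_2n\rceil$, take a $2^{-p}M_i$-net $\mathcal N_{ip}$ of $\mathcal T(\theta_i,t_i)$. Include each member of $\mathcal N_{i0}$. For $p\ge1$, include each member of $\mathcal N_{ip}$ minus a nearest member of $\mathcal N_{i,p-1}$. In both cases, set $k_T=6+i+p+\lceil\log|\mathcal N_{ip}|\rceil$.

For $T\in\mathcal L$, divide the second half of the sample into $k_T$ blocks of equal size, discarding any remainder. Let $\hat\mu(T)$ be the median of the block averages of $Y\,T(\hat z)1\{|\hat z|\le\log n\}$. The estimator minimizes
$$J=\sqrt n\max_{j\le d}\big|(\hat\Lambda-\hat\lambda_jI)v_j\big|+\max_{T\in\mathcal L}\frac{|\langle G,T\rangle-\hat\mu(T)|}{\|T\|\sqrt{k_T/n}} \tag{2.4}$$
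over the parameters of (2.2). A minimizer exists by compactness. Denote the fitted function by $\hat F$, its components by $\hat f_j$, and its directions by $\hat v_j$. The corresponding eigenfunction estimates are $\tilde\phi_j=\sum_{k\le D}\hat v_{jk}\hat\phi_k$.

The first term of (2.4) allows any rotation that the curves cannot rule out, and the second lets the response choose among them. The estimator uses $d$, $\rho$ and $B$, but not the gap. Minimum distance estimation over a net goes back to Yatracos (1985). For medians of means, see Lugosi and Mendelson (2019), and for chaining with robust mean estimators, see Bartl and Mendelson (2025).

## 3. Theoretical Properties

Fix $d\ge2$ and $\sigma>0$. For $0\le\delta\le1/d$, let $\mathcal P(\delta)$ be the class of models (2.1) that satisfy Assumptions A and B.

**Assumption A**

(A1) $X$ is Gaussian, $\sum_k\lambda_k\le B$, and $\lambda_d\ge1/B$.

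(A2) $\lambda_j-\lambda_{j+1}\ge\delta$, for $j=1,\ldots,d$.

**Assumption B**

(B1) $|a|\le B$ and $f_j\in\mathscr F$, for $j=1,\ldots,d$.

(B2) $\epsilon\sim N(0,\sigma^2)$ is independent of $X$.

When $\delta=0$, (A2) is void, and even $\lambda_d=\lambda_{d+1}$ is allowed. The gap may depend on $n$. The next condition is (C1) of Sang, Wang and Cao (2020), and is imposed only where stated.

**Assumption C**

(C1) Every nonzero component satisfies $\|f_j\|_2\ge c_f$, for a fixed $c_f>0$.

The positive constants $c$ and $C$ depend only on $d,\rho,B,\sigma$ and $K$, and also on $c_f$ when (C1) is assumed. The risk bounds hold for all $n$ beyond a threshold that does not depend on $\delta$.

Our first result compares additive functions in different bases. Write $f_{jr}=\langle f_j\circ\Phi,H_r\rangle$, and define $g_{jr}$ likewise. Thus, $f_{j1}$ is the slope of the best linear approximation to the $j$th component in the standardized score.

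**Proposition 1.** *Let $F=a+\sum_{j\le d}f_j\{\Phi(u_j^Tz)\}$ and $G=a'+\sum_{j\le d}g_j\{\Phi(v_j^Tz)\}$, where $\{u_j\}$ and $\{v_j\}$ are orthonormal systems and the components are centered and square integrable.*

*(i) For all $d$ and $D$,*
$$\min_\pi\sum_{j=1}^d\min_\pm\sum_{r\ge2}\{f_{jr}-(\pm1)^rg_{\pi(j)r}\}^2\le2\|F-G\|^2,$$
*and the constant 2 cannot be reduced.*

*(ii) The terms of $G$ can be relabeled and reflected so that the following holds. Put $s_j=\{1-(u_j^Tv_j)^2\}^{1/2}$ if $(u_j^Tv_j)^2>1/2$, and $s_j=1$ otherwise. Then $|u_j-v_j|\le2s_j$, and*
$$\sum_js_j^2\sum_{r\ge3}(f_{jr}^2+g_{jr}^2)\le4\|F-G\|^2, \tag{3.1}$$
$$\sum_j\|f_j-g_j\|_2\le C\Big(\|F-G\|+\sum_js_j|f_{j1}|\Big). \tag{3.2}$$

Part (i) extends the argument of Hoffman and Wielandt (1953) from quadratic forms to arbitrary additive functions.

Part (ii) implies that model (2.1) is identified under ties. Indeed, two representations of the same regression function can be written as $F=G$, with $z$ an orthonormal basis for the span of both sets of standardized scores. A nonzero bounded centered function is not a polynomial, so (3.1) gives $s_j=0$ whenever $f_j\ne0$. Then (3.2) gives $f_j=g_j$ for all $j$. The nonzero components and their eigenfunctions are therefore unique, up to order and sign.

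Define
$$\kappa=\frac{\log n}{1+n\delta^2},\qquad R_n(\delta)=(1+\kappa)\left\{\frac{\log(e+\kappa)}{n}\right\}^{2\rho/(2\rho+1)}.$$

**Theorem 1.** *Uniformly over $0\le\delta\le1/d$ and $\mathcal P(\delta)$, the estimator of Section 2 has the following properties.*

*(i) For a new observation $(X,Y)$, $\mathrm E[\hat F\{\hat z(X)\}-\mathrm E(Y\mid X)]^2\le Cn^{-2\rho/(2\rho+1)}$.*

*(ii) $\mathrm E\,\Delta^2(f,\hat f)\le CR_n(\delta)$.*

*(iii) If (C1) holds, then after relabeling and reflecting the estimates,*
$$\mathrm E\Big\{\sum_{j=1}^d\|\hat f_j-f_j\|_2^2+\sum_{j:f_j\ne0}\|\tilde\phi_j-\phi_j\|^2\Big\}\le Cn^{-2\rho/(2\rho+1)}.$$
*In particular, retaining the components with $\|\hat f_j\|_2>1/\log n$ selects exactly the nonzero ones, with probability tending to one.*

Part (i) is what projection pursuit theory leads one to expect. The main result is part (ii), together with the following converse.

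**Theorem 2.** *For $0\le\delta\le1/d$,*
$$\inf_{\tilde f}\sup_{\mathcal P(\delta)}\mathrm E\,\Delta^2(f,\tilde f)\ge cR_n(\delta),$$
*where the infimum is over all estimators. If $d\ge3$, then every estimator of the number of nonzero components errs with probability at least $3/8$ at some member of $\mathcal P(0)$ whose nonzero components all satisfy $\|f_j\|_2^2\ge cR_n(0)$.*

**Corollary 1.** *(i) The minimax risk for the components over $\mathcal P(\delta_n)$ is $O(n^{-2\rho/(2\rho+1)})$ if and only if $\liminf_n\delta_n\sqrt{n/\log n}>0$. Over $\mathcal P(0)$, it is of order $\log n\,(\log\log n/n)^{2\rho/(2\rho+1)}$.*

*(ii) Suppose that all nonzero components have norm at least $\tau_n$. Counting the $\hat f_j$ with norm above $\tau_n/2$ gives their number, with error probability at most $CR_n(\delta)/\tau_n^2$. Hence, for $d\ge3$, the critical order of $\tau_n^2$ over $\mathcal P(0)$ is $R_n(0)$.*

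The corollary follows from the two theorems and Markov's inequality. For comparison, a single smooth function of a known covariate can be detected when its squared norm is of order $n^{-4\rho/(4\rho+1)}$ (Ingster and Suslina (2003)). Ties therefore raise the signal needed for selection by a power of $n$, although they cost only logarithms in estimation.

Finally, call a predictor *two-stage* if it is a sum of bounded functions of the coordinates of $X$ in an orthonormal system, where that system lies in the span of $X_1,\ldots,X_n$ and is chosen without using the responses. The functions themselves may be fitted in any way. For fully observed curves, this includes the methods of Zhu, Yao and Zhang (2014) and Sang, Wang and Cao (2020).

**Theorem 3.** *Every two-stage predictor $\tilde F$ satisfies*
$$\sup_{\mathcal P(\delta)}\mathrm E\{\tilde F(X)-\mathrm E(Y\mid X)\}^2\ge\frac{c}{1+n\delta^2}.$$
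*This remains true when the supremum is restricted to models with one fixed nonzero component.*

## 4. Conclusion

For Gaussian predictors, the sparse functional additive model needs much less separation of the eigenvalues than its usual estimators do. Prediction needs no gap. Neither does estimation of the components, when the nonzero ones are bounded away from zero. Uniform estimation over a Hölder ball at the univariate rate needs a gap of order $(\log n/n)^{1/2}$, and loses only logarithmic factors without it.

The estimator is designed to establish what is possible. Its list of test functions is very large, and we make no claim about its numerical performance. A practical version would combine a search over rotations with a penalized spline fit. Proposition 1 shows that, under (C1), any fit of the form (2.2) has component error bounded by a constant multiple of $\|F-G\|$. We have not treated non-Gaussian predictors, sparsely observed curves, $\rho<1$, or growing $d$.

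## Supplementary Material

### S1. Proof of Proposition 1

Let $O_{jk}=u_j^Tv_k$. The matrix $(O_{jk}^2)$ has row and column sums at most one, and its row and column deficits have the same total. We may therefore choose $N_{jk}\ge0$ such that $(O_{jk}^2+N_{jk})$ is doubly stochastic. By (2.3), the squared norm of the part of $F-G$ of degree $r\ge2$ is
$$\mathcal E_r=\sum_{j,k}\big\{O_{jk}^2(f_{jr}^2+g_{kr}^2-2O_{jk}^{r-2}f_{jr}g_{kr})+N_{jk}(f_{jr}^2+g_{kr}^2)\big\}. \tag{S.1}$$
For $0\le\tau\le1$,
$$p^2+q^2-2\tau pq=(1-\tau)(p^2+q^2)+\tau(p-q)^2\ge\max\Big\{\frac{(p-q)^2}{2},\,(1-\tau)(p^2+q^2)\Big\}. \tag{S.2}$$

*Part (i).* Apply the first bound in (S.2) with $p=f_{jr}$, $q=\mathrm{sgn}(O_{jk})^rg_{kr}$, and $\tau=|O_{jk}|^{r-2}$ or $\tau=0$, where $\mathrm{sgn}(0)=1$. This gives
$$2\|F-G\|^2\ge\sum_{j,k}(O_{jk}^2+N_{jk})\sum_{r\ge2}\{f_{jr}-\mathrm{sgn}(O_{jk})^rg_{kr}\}^2. \tag{S.3}$$
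A doubly stochastic matrix is a convex combination of permutation matrices, so (i) follows. Equality holds for $d=1$, $a=a'$, $u_1\perp v_1$, and $g_1=-f_1$ symmetric about $1/2$.

*Part (ii).* Call $(j,k)$ matched if $O_{jk}^2>1/2$. Each row and each column contains at most one matched pair. Relabel and reflect so that these pairs are $(j,j)$, for $j\in\mathcal J$, with $O_{jj}>0$. Then $|u_j-v_j|\le2s_j$ for every $j$.

For $r\ge3$, the second bound in (S.2) gives
$$\mathcal E_r\ge\sum_{j,k}\{O_{jk}^2(1-|O_{jk}|)+N_{jk}\}(f_{jr}^2+g_{kr}^2).$$
For $j\in\mathcal J$, the diagonal weight is at least $(1-O_{jj})/2\ge s_j^2/4$. For $j\notin\mathcal J$, the weights in row $j$ sum to at least $1-2^{-1/2}>1/4$, as do those in column $j$. This proves (3.1).

For (3.2), the degrees $r\ge2$ of the matched components are controlled by (S.3). The degrees $r\ge3$ of the unmatched components are controlled by (3.1), however they are paired.

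To pair them for $r=2$, recall that the smallest $\ell_1$ cost of matching two real multisets of equal size is the $L^1$ distance between their cumulative counting functions. By the triangle inequality, the optimal cost for the unmatched coefficients is at most the optimal cost for all coefficients, plus $\sum_{j\in\mathcal J}|f_{j2}-g_{j2}|$. By (i) and (S.3), this is at most $C\|F-G\|$. Label the unmatched terms accordingly.

For $r=1$, we have $|\sum_jf_{j1}u_j-\sum_jg_{j1}v_j|\le\|F-G\|$. Hence,
$$\Big|\sum_j(f_{j1}-g_{j1})v_j\Big|\le\|F-G\|+2\sum_js_j|f_{j1}|,$$
which completes the proof. $\square$

### S2. Recovering the linear parts

Write $L=\log(1/t)$ and $z_t=-\Phi^{-1}(t)\asymp\sqrt L$. Throughout, $t$ is sufficiently small.

**Lemma 1.** *For $f\in\mathscr F$, $|\langle f\circ\Phi,H_1-h\rangle|\le C\sqrt L\,t^\rho$. Moreover, $\sum_{r\ge3}r^kh_r^2\le CL^{k+1}/t$, for $k=-1,0,1$.*

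*Proof.* By Mills' ratio, $\Phi^{-1}(ts)=-z_t+\{\log s+o(1)\}/z_t$, uniformly for $s\in[1,2]$. Therefore,
$$1=\langle\psi,H_1\rangle=2c_tt\int K(s)\Phi^{-1}(ts)\,ds=\frac{2c_tt\{1+o(1)\}}{z_t},$$
and $c_t\asymp\sqrt L/t$. Taylor's formula and the vanishing moments of $K$ give
$$|\langle f\circ\Phi,\psi\rangle|=c_tt\Big|\int K(s)\{f(ts)-f(1-ts)\}\,ds\Big|\le C\sqrt L\,t^\rho.$$

The function $\psi$ is supported on two intervals of length $O(L^{-1/2})$, on which $\Phi'\asymp t\sqrt L$. Thus, $\|\psi\|^2\le CL/t$ and $\|\psi'\|^2\le CL^2/t$. Because $h_r=-\langle\psi,H_r\rangle$ for $r\ge3$, this proves the cases $k=0,1$.

The function $\Psi(z)=\int_{-\infty}^z\psi\Phi'$ is supported on the same intervals, and $|\Psi|\le C\sqrt L$. For any polynomial $g$, integration by parts gives
$$\langle\psi,g\rangle^2\le\|g'\|^2\int\frac{\Psi^2}{\Phi'}\,dz\le\frac Ct\|g'\|^2.$$
Taking $g=\sum_{3\le r\le R}h_rH_r/r$ and letting $R\to\infty$ proves the case $k=-1$. $\square$

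The next lemma is the main step. It bounds the last term of (3.2) using a class of test functions with small entropy.

**Lemma 2.** *Let $F,G\in\mathcal M$ have components $f,g$ and directions $u_j,v_j$. If $\theta\le1/4$, assume that $u_j$ and $v_j$ are each within $\theta$ of $\pm e_j$, for every $j$. Then*
$$\Delta(f,g)\le C\big(\|F-G\|+W+\theta\sqrt L\,t^\rho\big),\qquad W=\sup_{T\in\mathcal T(\theta,t)}|\langle F-G,T\rangle|.$$

*Proof.* Use the labeling of Section S1. If $\theta\le1/4$, all pairs $(j,j)$ are matched. In either case, $s_j\le4\theta$, and $v_j$ is joined to $u_j$ by a great-circle arc in $\mathcal U_\theta$ of length at most $\pi s_j$. By (3.2) and Lemma 1, it suffices to show that
$$s_j\Big|\sum_rh_rf_{jr}\Big|\le CW. \tag{S.4}$$

Put $c_j=(1-s_j^2)^{1/2}$ and $O'=O-\mathrm{diag}(c_j)$. The two matrices $O'$ and $\mathrm{diag}(c_j)$ have disjoint supports. All entries of $O'$ are at most $2^{-1/2}$ in absolute value, and its $j$th row and $j$th column have Euclidean norm at most $s_j$. An index with $s_j=0$ satisfies (S.4) and does not interact with the others, so we delete all such indices.

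*Step 1: a single degree.* Fix an odd $r\ge3$, and write $p_j=f_{jr}$ and $q_j=g_{jr}$. Define
$$x_j=\langle F-G,H_r(u_j^Tz)\rangle=p_j-\sum_kO_{jk}^rq_k,\qquad y_j=\langle G-F,H_r(v_j^Tz)\rangle=q_j-\sum_kO_{kj}^rp_k.$$
Let $x_j^\circ=p_j-c_j^rq_j$, $y_j^\circ=q_j-c_j^rp_j$, and $S=\sum_j(|x_j^\circ|+|y_j^\circ|)$. Because $1-c_j^r\ge s_j^2$,
$$|x_j^\circ|+|y_j^\circ|\ge\max\{|p_j-q_j|,\;s_j^2(|p_j|+|q_j|)\}. \tag{S.5}$$
Furthermore,
$$|x_j-x_j^\circ|+|y_j-y_j^\circ|\le\sum_k\big(|O'_{jk}|^3|q_k|+|O'_{kj}|^3|p_k|\big).$$
By (S.5) and the bounds on $O'$, the right side is at most $s_jS$, and its sum over $j$ is at most $2^{-1/2}S$. It follows that
$$S\le4\sum_k(|x_k|+|y_k|),\qquad (1-c_j^r)|p_j+q_j|\le|x_j+y_j|+s_jS. \tag{S.6}$$
Now $c_j^r\le e^{-rs_j^2/2}$, so $(1-c_j^r)^{-1}\le1+2/(rs_j^2)$. Combining this with (S.6) and $|p_j-q_j|\le S$ gives
$$s_j|p_j|\le C\Big\{\Big(\theta+\frac1r\Big)\sum_k(|x_k|+|y_k|)+\frac{|x_j+y_j|}{rs_j}\Big\}. \tag{S.7}$$

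Let $o_r$ be the vector with entries $(\theta+1/r)x_k$, $(\theta+1/r)y_k$, and $(x_k+y_k)/(rs_k)$, for all $k$. Then $o_r=A_r(p^T,q^T)^T$, for a matrix $A_r$ that is injective by (S.5) and (S.6). Hence,
$$s_jf_{jr}=\beta_r^To_r,\qquad \beta_r=s_jA_r(A_r^TA_r)^{-1}e_j.$$
Inequality (S.7) holds for all $(p,q)$, and $\beta_r$ lies in the range of $A_r$. Therefore, $|\beta_r|\le C$.

*Step 2: bounded variation in the degree.* For odd $r$, we have $O_{jk}^r=\mathrm{sgn}(O_{jk})|O_{jk}|^r$. By Cramer's rule applied to $rA_r$, each coordinate of $\beta_r$ has the form $N(r)/Q(r)$, with $Q(r)>0$ at odd $r\ge3$. Here, $N$ and $Q$ are linear combinations of at most $C$ functions $r^k\gamma^r$, with $0\le k\le C$ and $\gamma>0$.

A function $\sum_{i=1}^MP_i(r)\gamma_i^r$, with polynomials $P_i$ of degree at most $k$, either vanishes identically or has fewer than $M(k+1)$ real zeros. This classical fact follows by induction from Rolle's theorem. Apply it to $N-yQ$. For every real $y$, there are then at most $C$ odd values of $r$ for which $y$ lies strictly between $N(r)/Q(r)$ and $N(r+2)/Q(r+2)$. Integrating this count over $|y|\le C$ gives
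$$\sum_{r\ge3,\ r\text{ odd}}|\beta_{r+2}-\beta_r|\le C. \tag{S.8}$$

*Step 3: summation.* Consider the coordinates of $\sum_{r\le R}h_ro_r$. Those of the first two kinds equal $\langle F-G,T_{u_k,R}\rangle$ and $-\langle F-G,T_{v_k,R}\rangle$. For the third kind, let $u(\alpha)$ traverse the arc from $v_k$ to $u_k$ at unit speed. Because $H_r'=\sqrt rH_{r-1}$, the coordinate equals
$$\frac1{s_k}\int\langle F-G,T_{u(\alpha),u'(\alpha),R}\rangle\,d\alpha.$$
Every coordinate is therefore at most $\pi W$ in absolute value, for every $R$. Summation by parts, together with $|\beta_r|\le C$ and (S.8), yields (S.4). $\square$

**Lemma 3.** *If $D\le4B^2$, the members of $\mathcal T(\theta_i,t_i)$ have norm at most $CM_i$, and $\log|\mathcal N_{ip}|\le C(1+i+p)$.*

*Proof.* Here $L\asymp\log n$ and $\theta_i\sqrt L\asymp2^i$. The norm bound follows from Lemma 1 and the orthogonality of different degrees.

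Let $\gamma=u^Tu'$. By (2.3),
$$\|H_r(u^Tz)-H_r(u'^Tz)\|^2=2(1-\gamma^r)\le r|u-u'|^2.$$
Differentiating (2.3) along unit vectors $w\perp u$ and $w'\perp u'$ gives
$$\langle H_{r-1}(u^Tz)w^Tz,\;H_{r-1}(u'^Tz)w'^Tz\rangle=\gamma^{r-1}w^Tw'+(r-1)\gamma^{r-2}(u^Tw')(u'^Tw).$$
Both $|u^Tw'|$ and $|u'^Tw|$ are at most $|u-u'|$. The squared distance between these two functions is thus at most $3r|u-u'|^2+|w-w'|^2$. By Lemma 1, changing $(u,w)$ to $(u',w')$ at fixed $R$ moves either kind of test function by at most
$$CM_i\big(\sqrt L\,|u-u'|+|w-w'|\big).$$

The increments in $R$ are orthogonal, with norms that do not depend on $(u,w)$. Consequently, accuracy $2^{-p}M_i$ requires at most $C4^p$ values of $R$, $(C2^{i+p})^D$ values of $u$, and $(C2^p)^D$ values of $w$. $\square$

### S3. Proof of Theorem 1

Let $\omega=\|\hat\Gamma-\Gamma\|_{\rm op}+\|\hat m-m\|+n^{-1/2}$. By (A1) and moment inequalities for sums in a Hilbert space, $\mathrm E(\sqrt n\,\omega)^5\le C$. Hence, $\omega>n^{-1/4}$ has probability $O(1/n)$. All losses are bounded, so this event can be ignored. Condition on the first half of the sample, with $\omega\le n^{-1/4}$. Weyl's inequality $|\hat\lambda_k-\lambda_k|\le\omega$ gives $d\le D\le4B^2$.

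*Step 1: the true model in whitened coordinates.* Complete $\{\hat\phi_k\}$ to an eigenbasis of $\hat\Gamma$. For $j\le d$,
$$\sum_k(\hat\lambda_k-\lambda_j)^2\langle\phi_j,\hat\phi_k\rangle^2=\|(\hat\Gamma-\Gamma)\phi_j\|^2\le\omega^2. \tag{S.9}$$
Put $\bar u_j=(\langle\phi_j,\hat\phi_k\rangle)_{k\le D}$. Because $\lambda_j-\hat\lambda_k\ge1/(2B)$ for $k>D$, (S.9) implies
$$\Big\|\sum_{k\le D}\bar u_{jk}\hat\phi_k-\phi_j\Big\|+\Big\|\sum_{k\le D}\bar u_{jk}\hat\lambda_k^{-1/2}\hat\phi_k-\lambda_j^{-1/2}\phi_j\Big\|+|(\hat\Lambda-\hat\lambda_jI)\bar u_j|\le C\omega. \tag{S.10}$$
The matrix $\bar U=(\bar u_1,\ldots,\bar u_d)$ satisfies $\bar U^T\bar U=I+O(\omega)$. The columns $u_j$ of $\bar U(\bar U^T\bar U)^{-1/2}$ are therefore orthonormal and also satisfy (S.10).

Set $F(z)=a+\sum_jf_j\{\Phi(u_j^Tz)\}\in\mathcal M$. By (S.10), $\mathrm E(z_j-u_j^T\hat z)^2\le C\omega^2$. The components are Lipschitz because $\rho\ge1$, so
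$$\mathrm E\{\mathrm E(Y\mid X)-F(\hat z)\}^2\le C\omega^2. \tag{S.11}$$

*Step 2: the estimated moments.* The vector $\hat z$ is Gaussian, with mean $O(\omega)$ and covariance $I+O(\omega)$. On $\{|z|\le\log n\}$, its density $p$ with respect to the standard Gaussian measure satisfies $|p(z)-1|\le C\omega(1+|z|^2)\le1$. In particular, $\|p1\{|z|\le\log n\}-1\|\le C\omega$.

Let $V_T=YT(\hat z)1\{|\hat z|\le\log n\}$. Both $F$ and $\mathrm E(Y^2\mid X)$ are bounded. Therefore, (S.11) and the Cauchy–Schwarz inequality give
$$|\mathrm EV_T-\langle F,T\rangle|\le C\omega\|T\|,\qquad \mathrm EV_T^2\le C\|T\|^2.$$

A Hölder ball on $[0,1]$ has metric entropy $O(\eta^{-1/\rho})$ at radius $\eta$ in the uniform norm (van der Vaart and Wellner (1996, Theorem 2.7.1)). Discretizing $a'$ and the $v_j$ adds $O(\log n)$. Thus, $k_T\le Cn\eta_n^2$ in part (a) of the list. By Lemma 3, $k_T\le C(1+i+p)$ in part (b). Each block therefore has at least $cn/k_T$ observations.

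By Chebyshev's inequality, a block average differs from $\mathrm EV_T$ by more than $Cy\|T\|\sqrt{k_T/n}$ with probability at most $y^{-2}$. The median does so only if at least half of the blocks do. For $y\ge2e$, this has probability at most
$$(2/y)^{k_T}\le e^{-k_T}(2e/y)^6.$$
By construction, $\sum_{T\in\mathcal L}e^{-k_T}\le1$. It follows that
$$Z=\sqrt n\,\omega+\max_{T\in\mathcal L}\frac{|\hat\mu(T)-\mathrm EV_T|}{\|T\|\sqrt{k_T/n}}\ge1$$
satisfies $\mathrm E[Z^5 1\{\omega\le n^{-1/4}\}]\le C$, where the expectation is now over the whole sample.

The criterion (2.4) is at most $CZ$ at $F$, and hence also at $\hat F$. Consequently,
$$|\langle\hat F-F,T\rangle|\le CZ\|T\|\sqrt{k_T/n}\quad(T\in\mathcal L),\qquad |(\hat\Lambda-\hat\lambda_jI)\hat v_j|\le CZ/\sqrt n. \tag{S.12}$$

*Step 3: parts (i) and (iii).* Let $T$ be the difference of the members of $\mathcal N$ nearest to $\hat F$ and $F$. Then
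$$\|T\|^2\le|\langle\hat F-F,T\rangle|+2\eta_n\|T\|\le CZ\eta_n\|T\|,$$
so
$$\|\hat F-F\|\le CZ\eta_n. \tag{S.13}$$
Part (i) follows from (S.11), (S.13), the bound $p\le2$ on $\{|z|\le\log n\}$, and $P(|\hat z|>\log n)=O(1/n)$.

The set $\{f\in\mathscr F:\|f\|_2\ge c_f\}$ is compact in $L^2[0,1]$, and $f\circ\Phi$ is not a polynomial for any of its members. Under (C1), we thus have $\sum_{r\ge3}f_{jr}^2\ge c$ whenever $f_j\ne0$. By (3.1), $s_j\le CZ\eta_n$ for these $j$. The bound in (iii) now follows from (3.2), $|u_j-\hat v_j|\le2s_j$, and (S.10). The selection statement follows by Markov's inequality.

*Step 4: part (ii).* Put $\theta_*=(1+n\delta^2)^{-1/2}$, so that $\kappa=\theta_*^2\log n$. If $\delta\ge4\omega$, then $|\hat\lambda_k-\hat\lambda_j|\ge\delta/2$ for $j\le d$ and $k\ne j$. By (S.10) and (S.12), both $u_j$ and $\hat v_j$ are then within $C\min\{1,Z/(\sqrt n\delta)\}\le C_1Z\theta_*$ of $\pm e_j$. If $\delta<4\omega$, then $Z\theta_*\ge c$, and the same conclusion holds after enlarging $C_1$.

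Let $i$ be the smallest index with $\theta_i\ge\min(1/2,C_1Z\theta_*)$. Such an index exists because the largest $\theta_i$ exceeds $1/2$. Then $2^i\le1+CZ\sqrt\kappa$, and Lemma 2 applies with $(\theta_i,t_i)$.

Every $T\in\mathcal T(\theta_i,t_i)$ is a sum of listed functions, at most one from each level $p$ and of norm at most $C2^{-p}M_i$, plus a remainder of norm at most $M_i/n$. By (S.12) and Lemma 3,
$$W\le CZM_i\sum_{p\ge0}2^{-p}\sqrt{\frac{1+i+p}{n}}+\frac{CM_i}{n}\le CZM_i\sqrt{\frac{1+i}{n}}=CZ\,2^it_i^\rho.$$
Lemma 2 and (S.13) now give
$$\Delta^2(f,\hat f)\le CZ^2\,4^i\Big(\frac{1+i}{n}\Big)^{2\rho/(2\rho+1)}\le CZ^5R_n(\delta),$$
where we used $4^i\le CZ^2(1+\kappa)$ and $1+i\le CZ\log(e+\kappa)$. Taking expectations proves (ii). $\square$

### S4. Proof of Theorem 2

Let $X$ have mean zero and take values in a fixed $d$-dimensional subspace, which we identify with $\mathbb R^d$. Take $a=0$, $\lambda_j=1+(d-j)\delta\in[1,2]$ for $j\le d$, and $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$. Every rotation of $\Sigma$ satisfies Assumption A.

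*Step 1: bounded $\kappa$.* Let $\kappa_0$ be the constant chosen in Step 3. If $\kappa\le\kappa_0$, then $R_n(\delta)\asymp\eta_n^2$. Fix the covariance, take $f_2=\cdots=f_d=0$, and let $f_1$ be symmetric about $1/2$. On this submodel, $\Delta(f,g)\ge\|f_1-g_1\|_2/\sqrt2$, and the problem is univariate regression with a uniform design. The classical lower bound $c\eta_n^2$ (Stone (1982)) applies, with the usual bumps taken to have integral zero and mirrored about $1/2$. From now on, assume $\kappa>\kappa_0$.

*Step 2: almost linear components.* Set
$$t=\Big(\frac{c_2\log\kappa}{n}\Big)^{1/(2\rho+1)},$$
with $c_2$ to be chosen, so that $L\asymp\log n$. Let $\chi$ be smooth, with values in $[0,1]$, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Define
$$q(\zeta)=\chi(\zeta/t)\Phi^{-1}(\zeta)+\{1-\chi(\zeta/t)\}\Phi^{-1}(t)\quad(\zeta\le1/2),\qquad q(1-\zeta)=-q(\zeta).$$

For $k\ge1$, the $k$th derivative of $\Phi^{-1}$ at $\Phi(z)$ is a polynomial in $z$ of degree $k-1$, divided by $\Phi'(z)^k$. By Mills' ratio, it is at most $C_k\zeta^{-k}\{\log(1/\zeta)\}^{-1/2}$ in absolute value for $\zeta\le1/2$. Hence, $\|q^{(k)}\|_\infty\le C_kt^{-k}/\sqrt L$, and $\|q\|_\infty\le C\sqrt L$. Interpolating between the orders $l$ and $l+1$ shows that
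$$2bq\in\mathscr F,\qquad b=c\,t^\rho\sqrt L,$$
for a sufficiently small $c$. In addition, $|q\{\Phi(z)\}-z|\le(|z|-z_t)_+$, and so $\|q\|_2\to1$.

Consider orthonormal bases $\{w_j^\alpha\}$ of $\mathbb R^d$, indexed by a real parameter $\alpha$. Let $P_\alpha\in\mathcal P(\delta)$ have covariance, scores and components
$$\Sigma_\alpha=\sum_j\lambda_jw_j^\alpha(w_j^\alpha)^T,\qquad z_j^\alpha=\lambda_j^{-1/2}X^Tw_j^\alpha,\qquad f_j^\alpha=b\sqrt{\lambda_j}\,(e_1^Tw_j^\alpha)\,q.$$
Let $\mathcal A$ be a set containing every $j$ for which some $f_j^\alpha$ is nonzero. The regression function under $P_\alpha$ equals $b\,e_1^TX+r_\alpha(X)$, where
$$|r_\alpha|\le2b\sum_{j\in\mathcal A}(|z_j^\alpha|-z_t)_+. \tag{S.14}$$
Let $Q$ be the law under which $X\sim N(0,\Sigma)$ and $Y=b\,e_1^TX+\epsilon$. It lies outside the model, and serves only as a reference.

*Step 3: a mixture bound.* We use the second moment method for mixtures (Ingster and Suslina (2003)). Suppose that $\alpha$ is uniform on an interval of length $c_1\theta_*$, and that, for $\alpha,\alpha'$ in this interval,
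$$\|\Sigma_\alpha-\Sigma\|_{\rm op}\le\frac{3c_1}{\sqrt n},\qquad |(w_j^\alpha)^Tw_k^{\alpha'}|\le1-\frac{(\alpha-\alpha')^2}{8}\quad(j,k\in\mathcal A). \tag{S.15}$$
We claim that the mixture of the $P_\alpha^n$ is within $1/8$ of $Q^n$ in total variation, provided that $c_1$ and $c_2$ are small and $\kappa_0$ is large.

Let $Q_\alpha$ have $X\sim N(0,\Sigma)$ and regression function $b\,e_1^TX+\bar r_\alpha$, where $\bar r_\alpha=r_\alpha1\{|X|\le\log n\}$. By Pinsker's inequality and a Gaussian tail bound, $P_\alpha^n$ and $Q_\alpha^n$ are within $Cc_1+o(1)$ in total variation. Because $\sup|\bar r_\alpha|\to0$,
$$\int\frac{dQ_\alpha^n\,dQ_{\alpha'}^n}{dQ^n}=\big\{\mathrm E_Q\exp(\bar r_\alpha\bar r_{\alpha'}/\sigma^2)\big\}^n\le\exp\big(Cn\,\mathrm E_Q|r_\alpha r_{\alpha'}|\big). \tag{S.16}$$

Under $Q$, the variables $N=z_j^\alpha$ and $N'=z_k^{\alpha'}$ have variances $1+O(n^{-1/2})$. By (S.15), and because $\Sigma$ has eigenvalues in $[1,2]$, their correlation is at most $1-c(\alpha-\alpha')^2$ in absolute value. The inequality $\Phi(-y')\le\Phi(-y)e^{-(y'^2-y^2)/2}$, for $y'\ge y\ge0$, gives
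$$\mathrm E(|N|-z_t)_+^4\le Ct/L^2$$
and
$$P(|N|>z_t,|N'|>z_t)\le\sum_\pm P(|N\pm N'|>2z_t)\le Ct\,e^{-cL(\alpha-\alpha')^2}.$$
By (S.14) and Hölder's inequality,
$$n\,\mathrm E_Q|r_\alpha r_{\alpha'}|\le Cn\frac{b^2t}{L}e^{-cL(\alpha-\alpha')^2}\le Cc_2(\log\kappa)\,e^{-cL(\alpha-\alpha')^2}.$$

For independent $\alpha$ and $\alpha'$, the event $|\alpha-\alpha'|\sqrt{\log n}\le\kappa^{1/4}$ has probability at most $2\kappa^{-1/4}/c_1$. Averaging (S.16) therefore bounds the $\chi^2$ divergence of the mixture of the $Q_\alpha^n$ from $Q^n$ by
$$\frac2{c_1}\kappa^{Cc_2-1/4}+\exp\big\{Cc_2(\log\kappa)e^{-c\sqrt\kappa}\big\}-1.$$
Choose $c_1$ small, then $c_2$ with $Cc_2\le1/8$, and then $\kappa_0$ large. The claim follows.

*Step 4: estimation.* Take
$$w_1^\alpha=e_1\cos\alpha+e_2\sin\alpha,\qquad w_2^\alpha=-e_1\sin\alpha+e_2\cos\alpha,$$
with $w_j^\alpha=e_j$ otherwise, and $\mathcal A=\{1,2\}$. Then $\|\Sigma_\alpha-\Sigma\|_{\rm op}=\delta|\sin\alpha|$, so (S.15) holds on both $[0,c_1\theta_*]$ and $[2c_1\theta_*,3c_1\theta_*]$. The two resulting mixtures are within $1/4$ of each other in total variation.

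The second largest component norm is $b\sqrt{\lambda_2}\,\|q\|_2\sin\alpha$, and this functional is 1-Lipschitz with respect to $\Delta$. The two families are thus separated by $cb\theta_*$. Any estimator defines a test between them by choosing the nearer family, and the two error probabilities sum to at least $3/4$. The maximal risk is therefore at least
$$cb^2\theta_*^2\asymp\kappa\Big(\frac{\log\kappa}{n}\Big)^{2\rho/(2\rho+1)}\asymp R_n(\delta).$$

*Step 5: counting.* Let $\delta=0$ and $d\ge3$, so that $\Sigma=I$ and $\theta_*=1$. Choose two orthonormal bases of $\mathrm{span}(e_1,e_2,e_3)$ whose inner products with $e_1$ are, respectively,
$$(2^{-1/2},2^{-1/2},0)\qquad\text{and}\qquad(3^{-1/2},3^{-1/2},3^{-1/2}).$$
Rotate each about the axis $e_1$ through an angle $\alpha\in[0,c_1]$, and complete it by $e_4,\ldots,e_d$. For $j,k\le3$ and $j\ne k$,
$$0\le(w_j^\alpha)^Tw_j^{\alpha'}\le1-\frac{1-\cos(\alpha-\alpha')}{2},\qquad |(w_j^\alpha)^Tw_k^{\alpha'}|\le c_1.$$
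Thus, (S.15) holds, and the two mixtures are again within $1/4$ of each other. The first has two nonzero components and the second has three, all with squared norm at least $b^2\|q\|_2^2/3\ge cR_n(0)$. Any estimator of their number errs with probability at least $3/8$ under one of the mixtures. $\square$

### S5. Proof of Theorem 3

Use the covariances $\Sigma_\alpha$ of Step 4 above, with $\alpha\in\{0,\alpha_1\}$ and $\alpha_1=c_1\theta_*$. For small $c_1$, the two laws of $(X_1,\ldots,X_n)$ are within $1/2$ in total variation. Take $f_1(\zeta)=c\{(\zeta-1/2)^2-1/12\}\in\mathscr F$, and let the other components vanish.

For a bounded function $G$ on $\mathbb R^d$, define the matrix
$$\mathsf M(G)=\mathrm E\big\{G(X)(\Sigma_\alpha^{-1}XX^T\Sigma_\alpha^{-1}-\Sigma_\alpha^{-1})\big\}.$$
Its squared Frobenius norm is at most $C\,\mathrm EG^2(X)$. If $G$ depends only on $v^TX$, conditioning on $v^TX$ shows that $\mathsf M(G)$ is a multiple of $vv^T$.

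Complete the system used by the two-stage predictor to an orthonormal basis $v_1,\ldots,v_d$. Then $\mathsf M(\tilde F)$ is diagonal in this basis. For the true regression function, the matrix is $\mu\,w_1^\alpha(w_1^\alpha)^T$. Here $\mu\ge c$, because $f_1\{\Phi(z)\}$ is strictly increasing in $|z|$. Comparing the off-diagonal entries bounds the conditional prediction error below by
$$c\Big\{1-\sum_k(v_k^Tw_1^\alpha)^4\Big\}\ge c\Big\{1-\max_k(v_k^Tw_1^\alpha)^2\Big\}.$$

Let $\Omega_\alpha$ be the event that some $\pm v_k$ makes an angle smaller than $\alpha_1/2$ with $w_1^\alpha$. The events $\Omega_0$ and $\Omega_{\alpha_1}$ are disjoint when $\alpha_1<\pi/4$, and they depend on the curves alone. For one of the two values of $\alpha$, the probability of $\Omega_\alpha$ under $\Sigma_\alpha$ is therefore at most $3/4$. The risk there is at least $c\sin^2(\alpha_1/2)\ge c/(1+n\delta^2)$. $\square$
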